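\documentclass[5p,twocolumn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Tg}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\ISA}{\sqsubseteq}
\newcommand{\eps}{\varepsilon}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\var}{\mathit{var}}
\newcommand{\funct}[1]{(\mathsf{funct}\;#1)}
\newcommand{\dllite}{\textit{DL-Lite}}
\newcommand{\dlfr}{\textit{DL-Lite}$_{\mathcal{FR}}$}
\newcommand{\MC}{\textsc{Multicut}}

\begin{document}

\begin{frontmatter}

\title{On Approximating Minimal Change in Deductively Closed Knowledge Bases}
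\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An evolving knowledge base (KB) should change as little as possible. For
deductively closed \dllite{} KBs, an inclusion-minimal change is easy to compute
but can be arbitrarily larger than necessary, while finding a smallest change is
NP-hard. We ask in which logics the smallest change can be approximated, where
change is the number of assertions that enter or leave the deductive closure.
For \dlfr{} we give a deterministic polynomial time algorithm for expansion and
contraction with approximation ratio~11. Our main result is a dichotomy for all
finite constraint languages over finite domains that can state facts, with the
closure consisting of the consequences on $k$ variables, for any fixed $k\ge 6$.
If the language has a near-unanimity polymorphism, then contraction can be
approximated within a constant factor. Otherwise it cannot, unless the Multicut
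problem can, which is excluded under the Unique Games Conjecture and
$\mathrm{P}\neq\mathrm{NP}$. Over a two-element domain, the same boundary holds
when expansion and contraction may be combined. In particular, 2-CNF lies on the
approximable side, and Horn logic and linear equations lie on the other.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A knowledge base (KB) has to be \emph{expanded} when new information arrives and
\emph{contracted} when some of its consequences turn out to be wrong. Most
accounts of these operations agree on the principle of minimal change: the result
should stay as close to the old KB as the new information
permits~\cite{AGM85,Dalal88,EG92}. For ontology languages designed for efficient
reasoning, such as \dllite~\cite{CDLLR07}, one also wants the result to be
expressible in the same language and computable in polynomial time.

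Zheleznyakov, Kharlamov, Nutt, and Calvanese~\cite{ZKNC19} showed how hard it is
to meet these demands together. Model-based semantics lead out of \dllite, and
the classical formula-based ones either do so too or are intractable. They
proposed \emph{bold semantics}, which keeps an inclusion-maximal part of the
deductive closure of the KB. Such a part can be found greedily, but it comes with
no guarantee on how much is lost. They also proved that finding a part of maximum
cardinality is NP-hard for expansion, and asked for generic ways of choosing a
result that preserve tractability.

We study whether one can efficiently choose a result whose change is within a
constant factor of the smallest one. If only the explicitly stated assertions are
counted, this is as hard as approximating the \MC{} problem in graphs. We show
that working with the deductive closure changes the answer, and we determine for
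which logics it does so. Our contributions are the following.
\begin{itemize}
\item We cast expansion and contraction as one optimisation problem, whose
  objective counts the assertions that enter or leave the closure
  (Section~\ref{sec:framework}).
\item For \dlfr{} we give a deterministic 11-approximation algorithm. The TBox
  and the ABox may both change. For contraction the result can be taken to be
  bold (Section~\ref{sec:dllite}).
\item We then consider all finite constraint languages over finite domains that
  contain the facts $v=a$, and count consequences on $k$ variables. If the
  language has a near-unanimity polymorphism, then contraction has a
  constant-factor approximation for every fixed $k\ge2$. Over two-element
  domains, this extends to expansion (Section~\ref{sec:nu}).
\item For every other such language and every fixed $k\ge6$, a constant-factor
  approximation for contraction would give one for \MC{}
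  (Section~\ref{sec:hard}). Under the Unique Games Conjecture and
  $\mathrm{P}\ne\mathrm{NP}$, near-unanimity is thus the exact boundary.
\end{itemize}

\paragraph{Delta from Previous Work}
Near-unanimity is known to be necessary for approximating the number of violated
constraints of a constraint satisfaction instance within a constant
factor~\cite{DKM18}. Under the Unique Games Conjecture it is not sufficient, even
for 2-CNF~\cite{CKKRS06}. We show that it becomes sufficient once the objects
counted are consequences. To our knowledge, no such classification was known for
closed KBs. Our proofs combine an averaging argument in the style of pivoting
algorithms~\cite{ACN08,vZW09} with published results from universal algebra,
which we state where they are used.

\paragraph{Structure of the Paper}
Section~\ref{sec:prelim} introduces the logics and Section~\ref{sec:framework}
the evolution problem. Sections~\ref{sec:dllite} and~\ref{sec:nu} contain the
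algorithms, and Section~\ref{sec:hard} the lower bounds.
Section~\ref{sec:related} reviews related work and Section~\ref{sec:concl}
concludes.

\section{Preliminaries}
\label{sec:prelim}

For a numerical function $x$ and a finite set $F$ we write
$x(F)=\sum_{\alpha\in F}x(\alpha)$. The symmetric difference is denoted by
$\ominus$.

\subsection{DL-Lite}

Fix a finite signature of concept names, role names, and constants. A \emph{role}
$R$ is a role name or its inverse, and a \emph{basic concept} $B,C$ is a concept
name or has the form $\exists R$. The \emph{assertions} are
\[
\begin{array}{lll}
B\ISA C, & B\ISA\lnot C, & R\ISA R',\\
\funct{R}, & B(a), & R(a,b),
\end{array}
\]
with the usual semantics under standard names. We identify $B\ISA\lnot C$ with
$C\ISA\lnot B$, $R\ISA R'$ with $R^-\ISA R'^-$, and $R(a,b)$ with $R^-(b,a)$. A
\dlfr{} KB is a set of assertions that does not contain both $\funct{R'}$ and
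some $R\ISA R'$ with $R\ne R'$. It is \emph{coherent} if it is satisfiable and
every concept and role name is nonempty in some model. Its \emph{closure}
$\cl(\K)$ is the set of assertions over the signature that it entails.

We use the following \emph{rules}:
\begin{align*}
B\ISA B',\ B'\ISA C &\ \vdash\ B\ISA C,\\
B\ISA B',\ B'\ISA\lnot C &\ \vdash\ B\ISA\lnot C,\\
R\ISA R',\ R'\ISA R'' &\ \vdash\ R\ISA R'',\\
R\ISA R' &\ \vdash\ \exists R\ISA\exists R',\\
B(a),\ B\ISA C &\ \vdash\ C(a),\\
R(a,b),\ R\ISA R' &\ \vdash\ R'(a,b),\\
R(a,b) &\ \vdash\ \exists R(a).
\end{align*}
The inclusions $B\ISA B$ and $R\ISA R$ are \emph{trivial}. A \emph{clash} is a
set of one of the forms
\begin{align*}
&\{B\ISA\lnot B\},\qquad \{B(a),\,C(a),\,B\ISA\lnot C\},\\
&\{\funct{R},\,R(a,b),\,R(a,c)\}\ \text{ with } b\ne c,\\
&\{\funct{R'},\,R\ISA R'\}\ \text{ with } R\ne R'.
\end{align*}
The next lemma restates the canonical model construction
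of~\cite{CDLLR07,PLCD08}.

\begin{lemma}
\label{lem:rules}
A set $Q$ of assertions is the closure of a coherent \dlfr{} KB if and only if it
contains the trivial inclusions, is closed under the rules, and includes no
clash.
\end{lemma}

\begin{proof}
Suppose $Q$ has the three properties. Chase its ABox, creating an $R$-successor
only for elements that need one and have none. This gives a model that satisfies
exactly the membership assertions in $Q$. To refute $B\ISA C$, $B\ISA\lnot C$,
$R\ISA R'$, or $\funct{R}$ when it is not in $Q$, first add, respectively,
$\{B(a)\}$, $\{B(a),C(a)\}$, $\{R(a,b)\}$, or $\{R(a,b),R(a,c)\}$ with fresh
constants. Closing under the rules creates no clash, so the chase gives a
countermodel. Adding a fresh $B(a)$ likewise shows coherence.

Conversely, the rules are sound, and they create no functionality assertion and
no new proper super-role. Hence closing a coherent KB and the trivial inclusions
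under the rules gives a clash-free set. By the first part, this set is the
closure of the KB.
\end{proof}

\subsection{Finite-Domain Logics}

A \emph{language} $\Gamma$ is a finite set of relations on a finite set $A$,
$|A|\ge2$, that contains every singleton $\{a\}$. The singletons allow one to
state facts, as in an ABox. A relation is \emph{definable} if it is defined from
$\Gamma$ and equality by conjunction and existential quantification. A
\emph{polymorphism} is an operation on $A$ that preserves every relation of
$\Gamma$ when applied coordinatewise. A relation is definable if and only if all
polymorphisms preserve it~\cite{Geiger68}. An operation $\nu$ of arity
$\ell+1\ge3$ is a \emph{near-unanimity} (NU) operation if it returns $a$ whenever
at least $\ell$ of its arguments equal $a$. If $\Gamma$ has an NU polymorphism,
then satisfiability over any fixed finite set of definable relations is decidable
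in polynomial time~\cite{FV98,JCC98}.

Let $V$ be a set of $n$ variables. A \emph{$j$-assertion} is an expression
$R(v_1,\dots,v_j)$, where $R\subseteq A^j$ is definable and the $v_i\in V$ need
not be distinct. We write $\U_j$ for the set of $j$-assertions and $\var(\alpha)$
for the set of variables of $\alpha$. Models are assignments $V\to A$.

For fixed $k$, a KB of the logic $L_k(\Gamma)$ is a subset $\K$ of $\U_k$, and
$\cl(\K)$ is the set of $k$-assertions that it entails. Thus the closure records
everything that $\K$ says about any $k$ variables. For $j\le k$, a $j$-assertion
$R(\bar v)$ has $n^{k-j}$ equivalent \emph{paddings}
$(R\times A^{k-j})(\bar v,\bar w)$ in $\U_k$, and distinct $j$-assertions have
distinct paddings. Each tuple of $k$ variables carries at most
$\gamma=2^{|A|^k}$ assertions.

\begin{example}
\label{ex:languages}
The binary relations on $\{0,1\}$ are preserved by the ternary majority
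operation. They give 2-CNF, which includes \dllite{} TBoxes without roles. The
Horn clause $p\land q\to r$, that is, a conjunction on the left of an inclusion,
has no NU polymorphism. Neither does the equation $p+q=r$ modulo~2.
\end{example}

\subsection{Multicut}

An instance of \MC{} is a simple undirected graph $(U,E)$ with pairs $(s_i,t_i)$
of distinct vertices. A \emph{multicut} is a set of edges whose removal separates
every pair, and the goal is to find a smallest one. Under the Unique Games
Conjecture~\cite{Khot02}, approximating \MC{} within any constant factor is
NP-hard~\cite{CKKRS06}. (Weights and parallel edges are removed by scaling and
subdivision.) We call a problem \emph{\MC-hard} if a polynomial time
constant-factor approximation for it would give one for \MC.

\section{A Quantitative Evolution Framework}
\label{sec:framework}

\subsection{Logical Formalism}

Call a KB \emph{admissible} if it is coherent, in the case of \dlfr, or
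satisfiable, in the case of $L_k(\Gamma)$. A \emph{request} is a triple
$(\Tg,\N_e,\N_c)$ of sets of assertions, given with the signature or the set of
variables. A \emph{solution} is a closed admissible KB $\K'$ such that
\[
\N_e\subseteq\K' \quad\text{and}\quad \N_c\cap\K'=\emptyset .
\]
Its \emph{cost} is $|\Tg\ominus\K'|$. The target $\Tg$ need not be closed or
consistent. A \emph{$\rho$-approximation algorithm} runs in polynomial time and
returns a solution of cost at most $\rho$ times the minimum, or reports correctly
that there is no solution.

For a closed admissible KB $\K$, the two evolution tasks are special requests.
\begin{itemize}
\item \emph{Expansion} by $\N$ is $(\K,\N,\emptyset)$. Its cost counts the
  consequences lost and the consequences gained.
\item \emph{Contraction} by a set $\N$ of non-tautologies has
  $\Tg=\K\setminus\N$ and $\N_e=\emptyset$, and $\N_c$ consists of all assertions
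  outside $\Tg$. Its solutions are the closed subsets of $\K\setminus\N$, and its
  cost counts the assertions lost in addition to those of $\N$.
\end{itemize}
A ratio for the cost of contraction implies the same ratio for the total loss
$|\K\setminus\K'|$.

A \emph{bold contraction}~\cite{ZKNC19} is an inclusion-maximal subset of $\K$
that entails no member of $\N$. It can be far from optimal.

\begin{example}
Suppose that interns are employees and that employees are entitled to $r$
benefits. Let $\K$ be the closure of $\mathtt{Intern}\ISA\mathtt{Employee}$ and
$\mathtt{Employee}\ISA B_i$, for $i\le r$. We learn that none of the inclusions
$\mathtt{Intern}\ISA B_i$ holds. One bold contraction gives up
$\mathtt{Intern}\ISA\mathtt{Employee}$, at cost~1. Another gives up every
$\mathtt{Employee}\ISA B_i$, at cost~$r$.
\end{example}

\subsection{Connection to Evolution Postulates}

An approximation algorithm returns a solution of cost 0 whenever one exists, so
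it leaves a KB unchanged if the KB already meets the request. Together with the
definition of solutions, this gives the postulates E1--E3 and C1--C3
of~\cite{ZKNC19} for \dlfr. When entailment is tractable, any solution of a
contraction request can be extended greedily to a bold contraction, and this does
not increase the cost.

An expansion of low cost need not be bold, since it may give up an old assertion
to avoid many new consequences. The next proposition explains why we count gains,
and why we count over the closure.

\begin{proposition}
\label{prop:measure}
The following are \MC-hard, already for \dllite{} TBoxes without roles:
\begin{enumerate}
\item deleting as few assertions as possible from a KB that is not closed, so
  that no member of $\N$ is entailed;
\item expansion of a closed KB with the objective $|\K\setminus\K'|$.
\end{enumerate}
\end{proposition}

\begin{proof}
Use the vertices as concept names, and put
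\begin{align*}
T_0&=\{X_e\ISA Y_e\mid e\in E\},\\
T_1&=\{u\ISA X_e,\ Y_e\ISA u\mid u\in e\in E\}.
\end{align*}
For $F\subseteq E$, the KB $T_F=T_1\cup\{X_e\ISA Y_e\mid e\notin F\}$ entails
$s_i\ISA t_i$ exactly when $F$ does not separate $s_i$ from $t_i$.

For (1), contract $T_0\cup T_1$ by all $s_i\ISA t_i$. A multicut $F$ gives the
result $T_F$. Conversely, in any result the edges that lose one of their five
assertions form a multicut.

For (2), expand $\cl(T_0)$ by
$\N=T_1\cup\bigcup_i\{Z_i\ISA s_i,\,Z_i\ISA\lnot t_i\}$. If $F$ is a multicut,
then $T_F\cup\N$ is coherent and loses at most $|F|$ assertions. Conversely, in a
coherent result the edges $e$ whose inclusion $X_e\ISA Y_e$ is lost form a
multicut, as otherwise some $Z_i$ would be empty.
\end{proof}

\section{Evolution of DL-Lite KBs}
\label{sec:dllite}

Our algorithms solve a linear program in which $x(\alpha)\in[0,1]$ is the degree
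to which $\alpha$ is \emph{not} entailed by the result. Keeping all assertions of
low value does not work, because a long chain of them can entail an assertion of
value~1. We first show how to break such chains cheaply.

\subsection{Restoring Closure under Composition}

We use the language of categories because, in Section~\ref{sec:nu}, several
binary assertions will connect the same two variables. We write $fg$ for ``first
$f$, then $g$''. Given a set $\D$ of morphisms, a pair $(f,g)$ is \emph{open} in
$\D$ if $f,g\in\D$ are composable and $fg\notin\D$.

\begin{lemma}
\label{lem:cut}
Consider a finite category with at most $h$ morphisms from any object to any
object. Let $\D$ be a set of morphisms, $x\colon\D\to\mathbb{Q}_{\ge0}$, and
$\theta>0$. Suppose that $x(f)+x(g)\ge\theta$ for every open pair $(f,g)$. Then
one can compute in polynomial time a set $\Pm\subseteq\D$, closed under
composition, such that
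\begin{enumerate}
\item $|\D\setminus\Pm|\le(2h/\theta)\,x(\D\setminus\Pm)$, and
\item every member of $\D\setminus\Pm$ occurs in an open pair of $\D$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an object $u$, let
\begin{align*}
F_u^+&=\{g\mid (f,g)\text{ is open for some $f$ starting at }u\},\\
F_u^-&=\{f\mid (f,g)\text{ is open for some $g$ ending at }u\}.
\end{align*}
Removing $F_u^+$ from $\D$ creates no new open pair. Indeed, suppose that
$g,g'\in\D\setminus F_u^+$ and $gg'\in F_u^+$. Then $fgg'\notin\D$ for some
$f\in\D$ starting at $u$. But $g\notin F_u^+$ gives $fg\in\D$, and then
$g'\notin F_u^+$ gives $fgg'\in\D$, a contradiction. The same holds for $F_u^-$
by symmetry.

Suppose there are $\omega>0$ open pairs. Each of them contributes one member to
one set $F_u^+$ and one member to one set $F_u^-$. Each member of such a set is
contributed by at most $h$ pairs. Summing over all $u$ and both signs, we get
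\[
\sum|F_u^\pm|\le2\omega
\quad\text{and}\quad
\theta\omega\le h\sum x(F_u^\pm).
\]
Hence some nonempty $F=F_u^\pm$ satisfies $|F|\le(2h/\theta)\,x(F)$.

Remove this set and repeat until no open pair is left. The removed sets are
disjoint, which gives~(1). No open pair is ever created, which preserves the
hypothesis and gives~(2).
\end{proof}

\subsection{Expansion and Contraction}

\begin{theorem}
\label{thm:dllite}
There is a deterministic 11-approximation algorithm for arbitrary \dlfr{}
requests.
\end{theorem}

\begin{proof}
Put $c(\alpha)=x(\alpha)$ for $\alpha\in\Tg$ and $c(\alpha)=1-x(\alpha)$
otherwise. Minimise $\sum_\alpha c(\alpha)$ subject to $0\le x\le1$ and
\begin{itemize}
\item $x(\beta)\le x(F)$ for every instance $F\vdash\beta$ of a rule;
\item $x(F)\ge1$ for every clash $F$;
\item $x=0$ on $\N_e$ and on trivial inclusions, and $x=1$ on $\N_c$.
\end{itemize}
By Lemma~\ref{lem:rules}, every solution gives a feasible 0/1 point whose value
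is its cost. If the program is infeasible, there is thus no solution. Otherwise,
let $x$ be optimal and put $\theta=4/11$ and $\eta=1/11$.

\emph{Concept inclusions.}
Apply Lemma~\ref{lem:cut} with $h=1$ to the set $\D_1$ of inclusions $B\ISA C$ of
value below $\theta$. We obtain a transitive set $\Pm_1$, and
$F_1=\D_1\setminus\Pm_1$ satisfies $|F_1|\le\frac{11}{2}x(F_1)$. An inclusion of
value 0 occurs in no open pair, so it is kept.

\emph{Role inclusions.}
Among the inclusions $R\ISA R'$ of value below $\theta$, let $\D_2$ contain those
for which both $\exists R\ISA\exists R'$ and $\exists R^-\ISA\exists R'^-$ are in
$\Pm_1$, and let $F_2$ contain the others. Each member of $F_2$ has such a
consequence in $F_1$, and this consequence determines it. So $|F_2|\le|F_1|$.

View each member of $\D_2$ as the two morphisms $(R,R')$ and $(R^-,R'^-)$. Since
$\Pm_1$ is transitive, the composite of an open pair has value at least $\theta$,
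and Lemma~\ref{lem:cut} applies. Let $\Pm_2$ contain the inclusions both of whose
morphisms survive. This set is transitive and contains all role inclusions of
value~0. For $F_3=\D_2\setminus\Pm_2$ we get $|F_3|\le\frac{11}{2}\cdot2x(F_3)$.
Hence $F=F_1\cup F_2\cup F_3$ satisfies
\begin{equation}
\label{eq:F}
|F|\le 11\,x(F).
\end{equation}

\emph{Other assertions.}
Call an assertion of any other form a \emph{seed} if its value is below $\eta$.
Let $\K'$ be the result of closing $\Pm_1$, $\Pm_2$, and the seeds under the
rules. This adds no positive inclusion. Each disjointness assertion of $\K'$
follows from a seed and two members of $\Pm_1$. Each role assertion follows from
a seed and a member of $\Pm_2$. Each concept assertion follows from a seed $B(a)$
and a member of $\Pm_1$, because $\exists R(a)$ is a seed whenever $R(a,b)$ is.
So all members of $\K'$ have value below $\eta+2\theta=9/11$, and
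$\K'\cap\N_c=\emptyset$. All assertions of value 0 are in $\K'$, so
$\N_e\subseteq\K'$.

We check that $\K'$ includes no clash. An assertion $B\ISA\lnot B$ has value~1. A
clash of the fourth form would have value below $\eta+\theta<1$. Consequently the
assertions of a functional role are seeds, and a clash of the third form would
have value below $3\eta<1$. A clash of the second form would come from seeds
$B_0(a)$, $C_0(a)$, and $B_1\ISA\lnot C_1$, with $B_0\ISA B_1$ and $C_0\ISA C_1$
in $\Pm_1$. Then the clash $\{B_1(a),C_1(a),B_1\ISA\lnot C_1\}$ would have value
below $3\eta+2\theta=1$. By Lemma~\ref{lem:rules}, $\K'$ is a solution.

Finally, every $\alpha\in\Tg\ominus\K'$ outside $F$ has $c(\alpha)\ge1/11$. On
$F$ we have $x<1/2$ and hence $x\le c$. With~\eqref{eq:F}, this gives
$|\Tg\ominus\K'|\le11\sum_\alpha c(\alpha)$.
\end{proof}

\section{Evolution in Logics with Near-Unanimity}
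\label{sec:nu}

In \dllite, all long derivations are chains of inclusions. In a general logic,
derivations branch, contain cycles, and narrow the range of a variable, which
enables further derivations. We show that an NU polymorphism keeps all of this
under control.

Throughout this section, $\nu$ is an NU polymorphism of $\Gamma$ of arity
$\ell+1$. Let $X$ be a relation preserved by $\nu$. A subset $Y$ \emph{absorbs}
$X$ if $\nu(\tau_0,\dots,\tau_\ell)\in Y$ whenever all $\tau_i$ are in $X$ and at
most one is outside $Y$. Every singleton absorbs $A$, so for $|A|=2$ every subset
of $A$ does.

\begin{theorem}
\label{thm:nu}
Let $\Gamma$ be a language with an NU polymorphism $\nu$, and let $k\ge2$. For
some constant $\rho$, depending on $\Gamma$ and $k$, there is a deterministic
$\rho$-approximation algorithm for
\begin{enumerate}
\item the requests of $L_k(\Gamma)$ with $\N_e=\emptyset$, and in particular for
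  contraction;
\item all requests of $L_k(\Gamma)$, provided that every definable unary relation
  absorbs $A$.
\end{enumerate}
\end{theorem}

The rest of the section proves both parts together.

\subsection{Absorption}

For a set $Q$ of assertions and $Z\subseteq V$, let $Q[Z]$ be the set of
assertions of arity at most $\ell$ over $Z$ that $Q$ entails. The following is
the classical argument of Baker and Pixley~\cite{BP75}.

\begin{lemma}
\label{lem:helly}
Let $X$ be a relation preserved by $\nu$.
\begin{enumerate}
\item If some sets absorbing $X$ have empty intersection, then at most $\ell$ of
  them already do.
\item A tuple is in $X$ if its restriction to any set of at most $\ell$
  coordinates agrees with a member of $X$.
\item An assignment to a nonempty set $Z$ that satisfies $Q[Z]$ extends to a
  model of $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), let $Y_0,\dots,Y_r$ be a minimal family with empty intersection, and
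suppose $r\ge\ell$. For $i\le\ell$ choose $\tau_i$ in all the sets except $Y_i$.
Then $\nu(\tau_0,\dots,\tau_\ell)$ lies in all of them, a contradiction. For (2),
apply (1) to the sets of members of $X$ that agree with the tuple in one given
coordinate. For (3), apply (2) to the projection to $Z$ of the models of $Q$,
whose further projections are definable.
\end{proof}

We also need the following theorem.

\begin{theorem}[Barto, Kozik, and Willard~\cite{BKW12}]
\label{thm:bkw}
Let $B$ be a finite nonempty set with an idempotent operation $\nu$, and let
$C\subseteq C'\subseteq B^r$ be preserved by $\nu$. Suppose that $C$ absorbs
$C'$, that $C$ projects onto $B$ in every coordinate, and that $C'$ contains all
constant tuples. Then $C$ contains a constant tuple.
\end{theorem}

\subsection{The Algorithm}

Let $m=\max(k,\ell)$ and $\U=\U_1\cup\dots\cup\U_m$. The algorithm has two
constant parameters $t$ and $\eps$, fixed below. It first finds
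$x\colon\U\to[0,1]$ minimising
\[
\Lambda=\sum_{\alpha\in\Tg}x(\alpha)+\sum_{\alpha\in\U_k\setminus\Tg}(1-x(\alpha))
\]
subject to the following constraints, where $F\subseteq\U$ may be empty:
\begin{align}
x(\beta)&\le x(F) &&\text{if } F\models\beta \text{ and } |F|\le t,
  \label{eq:lp}\\
x(\beta)&=0 &&\text{if } \N_e\models\beta,\notag\\
x(\beta)&=1 &&\text{if } \beta\in\N_c \text{ or $\beta$ is unsatisfiable.}\notag
\end{align}
This program can be written down in polynomial time. A solution of the request
gives a feasible point, with value 0 exactly on its consequences and 1 elsewhere.
So we may assume that the program is feasible, and $\Lambda$ is at most the cost
of any solution.

\paragraph{Step 1: Ranges}
A variable $v$ is \emph{stable} if no unary assertion on $v$ has its value in
$[\eps,1/2)$. Let $W$ be the set of stable variables. For $v\in W$, consider the
definable sets $B$ with $x(B(v))<1/2$. They include $A$, are nonempty, and are
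closed under intersection, as $2\eps<1/2$. Let $D_v$ be the least of them. Then
$x(D_v(v))<\eps$, and
\begin{equation}
\label{eq:range}
x(B(v))<1/2 \quad\text{implies}\quad D_v\subseteq B .
\end{equation}
We call $D_v(v)$ a \emph{range assertion}. Let $H$ be the set of assertions in
$\U$ entailed by $\N_e$ together with all range assertions.

\paragraph{Step 2: Binary assertions}
Form a category with object set $W$. The morphisms from $v$ to $w$ are the
assertions $R(v,w)$ with $R\subseteq D_v\times D_w$, and composition is
composition of relations. There are at most $h=2^{|A|^2}$ morphisms from $v$ to
$w$, and $x(fg)\le x(f)+x(g)$ by~\eqref{eq:lp}. The morphisms in $H$ are closed
under composition. They include the identities, which are equivalent to the range
assertions. Put $\theta=(m+1)\eps$ and
\[
\D=\{fgf'\mid f,f'\in H,\ x(g)<\theta\}.
\]
The set $\D$ contains the morphisms in $H$ and all morphisms of value below
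$\theta$. The latter implies the hypothesis of Lemma~\ref{lem:cut}. Let $\Pm$ be
the set it computes. Since $\D$ is closed under composition on either side with
morphisms in $H$, these occur in no open pair, and so they belong to $\Pm$.

\paragraph{Step 3: The result}
For $\alpha\in\U$ with $\var(\alpha)\subseteq W$, let
$\hat\alpha\subseteq\prod_{v\in\var(\alpha)}D_v$ consist of the assignments in
this product that satisfy $\alpha$. For distinct $v,w\in\var(\alpha)$, let
$\alpha_{vw}$ be the morphism given by the projection of $\hat\alpha$ to $(v,w)$.
Let $Q$ be the set of these $\alpha$ for which
\begin{itemize}
\item $\alpha\in H$ or $x(\alpha)<\eps$, and
\item all $\alpha_{vw}$ belong to $\Pm$.
\end{itemize}
Note that $Q$ contains every member of $H$ whose variables are stable. The
algorithm returns $\K'=\cl(Q\cup H)$. All steps take polynomial time.

\paragraph{Choice of parameters}
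Below, \emph{bounded} means bounded in terms of $|A|$, $k$, and $\ell$ alone. An
assertion is \emph{small} if its value is at most a bounded multiple of $\eps$.
We use~\eqref{eq:lp} in finitely many places, each time with a bounded number of
premises, to conclude that a consequence of small assertions is small. We choose
$t$ to be at least all these numbers of premises. We then choose a rational
$\eps>0$ such that all the multiples of $\eps$ that arise are below $1/2$.

\subsection{All Consequences Are Small}

\begin{lemma}
\label{lem:H}
In both cases of Theorem~\ref{thm:nu}, every $\beta\in H$ is small.
\end{lemma}

\begin{proof}
If $\N_e=\emptyset$, then $\beta$ follows from the range assertions of its own
stable variables, because all ranges are nonempty.

In the second case, let $s$ be an assignment to $\var(\beta)$ that falsifies
$\beta$, and let $X$ be the set of models of $\N_e$ extending $s$. The sets
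$\{\tau\in X\mid\tau(v)\in D_v\}$, for $v\in W$, absorb $X$ and have empty
intersection. By Lemma~\ref{lem:helly}(1), this already holds for $v$ in a set
$Z$ of at most $\ell$ variables. By Lemma~\ref{lem:helly}(3), no extension of $s$
satisfies both $\N_e[Z\cup\var(\beta)]$ and the range assertions of $Z$. These
are boundedly many assertions of value below $\eps$. Their union over the at most
$|A|^m$ choices of $s$ entails $\beta$.
\end{proof}

It follows that $H$ is satisfiable and that all members of $\D$ and $Q$ are
small. For $\alpha\in Q$ and $v\in\var(\alpha)$, the projection of $\hat\alpha$
to $v$ gives a small unary assertion. By~\eqref{eq:range},
\begin{equation}
\label{eq:onto}
\hat\alpha \text{ projects onto } D_v .
\end{equation}

We analyse the consequences of $Q$ through its tree-shaped unfoldings. A
\emph{forest} has finitely many nodes $y$, each with a label $\lambda(y)\in W$,
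and finitely many hyperedges. A hyperedge is a copy of some $\alpha\in Q$: a set
of nodes, tagged with $\alpha$, that $\lambda$ maps bijectively onto
$\var(\alpha)$. The incidence graph of nodes and hyperedges must be acyclic. A
\emph{realisation} gives each node $y$ a value in $D_{\lambda(y)}$ so that every
copy of an assertion $\alpha$ receives a tuple of $\hat\alpha$. Nodes with the
same label may receive different values. By~\eqref{eq:onto} and acyclicity, a
realisation of a connected part extends to the whole forest.

\begin{lemma}
\label{lem:forest}
Let $y_1,\dots,y_j$ be nodes of a forest, $1\le j\le\ell$, and let $R$ be the
projection to these nodes of the set of realisations. Then
$R(\lambda(y_1),\dots,\lambda(y_j))$ is a small assertion.
\end{lemma}

\begin{proof}
The forest itself shows that $R$ is definable. Let $T$ be the subgraph of the
incidence graph formed by the $y_i$ and the paths between them. All its leaves
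are among the $y_i$, so fewer than $\ell$ of its vertices have degree at least~3
in $T$. Call these vertices, whether nodes or hyperedges, \emph{branching}. Call
a node \emph{special} if it is some $y_i$, is branching, or lies in a branching
hyperedge. There are at most $\ell(m+2)$ special nodes.

Apart from the branching hyperedges, $T$ splits at the special nodes into at most
$\ell(m+2)$ paths between special nodes. Composing the morphisms $\alpha_{vw}$
along such a path gives a member of $\Pm$, however long the path is. Let $F$
consist of these composites, the assertions of the branching hyperedges, and the
range assertions for the labels of the special nodes. This is a bounded set of
small assertions.

Let $\tau$ be a model of $F$, and give each special node $y$ the value
$\tau(\lambda(y))$. By the definitions of composition and projection, this
extends to all nodes of the hyperedges on the paths. By~\eqref{eq:onto} and
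acyclicity, it extends further to a realisation. Hence
$F\models R(\lambda(y_1),\dots,\lambda(y_j))$.
\end{proof}

Let $s$ be an assignment to a subset of $W$. A realisation \emph{respects} $s$ if
it gives each node $y$ the value $s(\lambda(y))$ whenever this is defined. We
call $s$ \emph{viable} if every forest has a realisation that respects it. The
empty assignment is viable.

\begin{lemma}
\label{lem:viable}
\begin{enumerate}
\item An assignment that is not viable falsifies a small assertion over the
  variables to which it gives values.
\item For $v\in W$ and $b\in D_v$, the assignment $v\mapsto b$ is viable.
\item Every viable assignment extends to a model of $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Take a forest with no realisation respecting $s$. For each node $y$ whose
label is in the domain of $s$, the realisations that give $y$ the value
$s(\lambda(y))$ absorb the set of all realisations. By Lemma~\ref{lem:helly}(1),
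at most $\ell$ nodes already cannot receive their values together. Now apply
Lemma~\ref{lem:forest}.

(2) Otherwise, by (1), the value $b$ falsifies a small assertion $R(v,\dots,v)$.
This is equivalent to a unary assertion, which contradicts~\eqref{eq:range}.

(3) A viable assignment to all of $W$ is a model of $Q$, as one sees from forests
with a single hyperedge. So it suffices to extend a viable $s$ to one more
variable $v$.

Start with $B_w=\{s(w)\}$ where $s$ is defined, and $B_w=D_w$ elsewhere. As long
as this changes something, choose $\alpha\in Q$ and $w\in\var(\alpha)$, and
replace $B_w$ by the projection to $w$ of $\hat\alpha\cap\prod_{u}B_u$. Two
properties are maintained. First, $B_w$ absorbs $D_w$, by~\eqref{eq:onto}.
Second, there is a forest with a root node labelled $w$ that gets a value in
$B_w$ in every realisation respecting $s$. For the new $B_w$, take a copy of
$\alpha$ and attach to its nodes disjoint copies of the previous forests at their
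roots. Since $s$ is viable, no $B_w$ becomes empty. At the end, every
$\hat\alpha\cap\prod_uB_u$ projects onto each of its factors.

Suppose that for each $b\in B_v$ some forest has no realisation respecting
$s\cup\{v\mapsto b\}$. Take the disjoint union of these forests, and let
$y_1,\dots,y_r$ be its nodes labelled $v$. Here $r\ge1$, since $s$ is viable.
Define
\begin{itemize}
\item $C'$ as the set of tuples in $B_v^r$ that realisations induce on
  $y_1,\dots,y_r$, and
\item $C$ as the set of tuples induced by those realisations in which every node
  $y$ has its value in $B_{\lambda(y)}$.
\end{itemize}
Both sets are preserved by $\nu$, and $C$ absorbs $C'$ because each $B_w$ absorbs
$D_w$. By the final property of the sets $B_w$ and acyclicity, $C$ projects onto
$B_v$ in every coordinate. By~(2), $C'$ contains all constant tuples over $B_v$.
Theorem~\ref{thm:bkw} gives a tuple $(b,\dots,b)\in C$. The realisation that
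induces it respects $s\cup\{v\mapsto b\}$, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:all}
Every $\beta\in\U$ entailed by $Q\cup H$ is small.
\end{lemma}

\begin{proof}
First suppose that $\var(\beta)\subseteq W$ and $Q\models\beta$. By
Lemma~\ref{lem:viable}, each assignment to $\var(\beta)$ that falsifies $\beta$
is not viable, and so falsifies a small assertion. Thus $\beta$ follows from at
most $|A|^m$ small assertions.

For the general case, let $X\subseteq A^W$ be the set of models of $Q$, which is
nonempty, and let $Y$ be the projection to $W$ of the models of $H$. Since
$H[W]\subseteq Q$, Lemma~\ref{lem:helly}(3) gives $X\subseteq Y$. Let $s$ be an
assignment to $\var(\beta)$ that falsifies $\beta$, and let $Y_s$ be the
projection to $W$ of the models of $H$ extending $s$. Then $Y_s$ absorbs $Y$ and
is disjoint from $X$.

For $J\subseteq W$ with $|J|\le\ell$, let $X_J$ consist of the members of $X$
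that agree on $J$ with a member of $Y_s$. Since $X\subseteq Y$, each $X_J$
absorbs $X$. By Lemma~\ref{lem:helly}(2), their intersection is
$X\cap Y_s=\emptyset$. Lemma~\ref{lem:helly}(1) then gives a set $Z$ of at most
$\ell^2$ stable variables on which no member of $X$ agrees with a member of
$Y_s$.

By Lemma~\ref{lem:helly}(3), no extension of $s$ satisfies
$Q[Z]\cup H[Z\cup\var(\beta)]$. This set is bounded, and its members are small by
the first paragraph and Lemma~\ref{lem:H}. The union of these sets over all $s$
entails $\beta$.
\end{proof}

\subsection{The Cost of the Result}

\begin{proof}[Proof of Theorem~\ref{thm:nu}]
The KB $\K'$ is closed and contains $\N_e$. By Lemma~\ref{lem:all}, all its
members have value below $1/2$. So it is satisfiable and disjoint from $\N_c$,
that is, it is a solution.

Put $\mu_j=\sum_{\alpha\in\U_j}\min\{x(\alpha),1-x(\alpha)\}$. Clearly
$\mu_k\le\Lambda$. Equivalent assertions have the same value, so counting
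paddings gives
\[
n^{k-1}\mu_1\le\Lambda \quad\text{and}\quad n^{k-2}\mu_2\le\Lambda .
\]
Each unstable variable contributes at least $\eps$ to $\mu_1$, so
$|V\setminus W|\le\mu_1/\eps$. The members of $\D$ have value below $1/2$, so
Lemma~\ref{lem:cut} gives $|\D\setminus\Pm|\le(2h/\theta)\mu_2$.

Each member of $\K'\setminus\Tg$ contributes at least $\eps$ to $\Lambda$, and so
does each member of $\Tg\setminus\K'$ of value at least $\eps$. It remains to
count the $\alpha\in\U_k\setminus\K'$ with $x(\alpha)<\eps$. If all variables of
such an $\alpha$ are stable, then each $\alpha_{vw}$ follows from $\alpha$ and at
most $m$ range assertions. It then has value below $\theta$ and lies in $\D$.
Since $\alpha\notin Q$, we conclude that $\alpha$ contains an unstable variable
or the two distinct ends of a morphism in $\D\setminus\Pm$. The number of such
assertions is at most
\[
\gamma k\,n^{k-1}|V\setminus W|+\gamma k^2n^{k-2}|\D\setminus\Pm| .
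\]
Altogether,
\[
|\Tg\ominus\K'|\le
\Bigl(\frac{1+\gamma k}{\eps}+\frac{2h\gamma k^2}{\theta}\Bigr)\Lambda .
\qedhere
\]
\end{proof}

\section{Inapproximability without Near-Unanimity}
\label{sec:hard}

We now prove the converse of Theorem~\ref{thm:nu}(1).

\begin{theorem}
\label{thm:hard}
If a language $\Gamma$ has no NU polymorphism and $k\ge6$, then contraction in
$L_k(\Gamma)$ is \MC-hard.
\end{theorem}

The difficulty is that we know little about $\Gamma$, and yet must control all
consequences of the KB that we build. We therefore specify this KB through a set
of its models.

\subsection{Two Kinds of Languages}

\begin{lemma}
\label{lem:kinds}
If $\Gamma$ has no NU polymorphism, then one of the following holds.
\begin{enumerate}
\item There are $a,b,c,d\in A$ and a definable ternary relation $R$ that contains
  $(b,a,a)$, $(b,c,c)$, and $\{d\}\times\{a,c\}^2$, such that
  $R_b=\{(y,z)\mid(b,y,z)\in R\}$ is symmetric, is transitive, and does not
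  contain $(a,c)$.
\item There are $B\subseteq A$ and a map $\varphi$ from $B$ onto a nontrivial
  abelian group such that, for each homogeneous linear equation with integer
  coefficients, the preimage of its solution set under $\varphi$ is definable.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathbf{A}$ be the algebra on $A$ whose operations are the polymorphisms. It
is idempotent, because $\Gamma$ contains the singletons. Let $\mathcal{V}$ be the
variety it generates. We use three known results.
\begin{itemize}
\item Since $\Gamma$ is finite, if $\mathcal{V}$ is congruence distributive, then
  $\Gamma$ has an NU polymorphism~\cite{Barto13}.
\item If $\mathcal{V}$ is not congruence modular, then for some $a,b,c,d\in A$
  the subalgebra of $\mathbf{A}^2$ generated by $\{b,d\}\times\{a,c\}$ has a
  congruence $\Theta$ that relates $(d,a)$ to $(d,c)$ but not $(b,a)$ to $(b,c)$.
  This is the criterion of Freese and Valeriote by Day quadruples~\cite{FV09}.
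\item If $\mathcal{V}$ is not congruence meet-semidistributive, then some
  quotient of a subalgebra of $\mathbf{A}$ has at least two elements and is a
  reduct of a module~\cite{HM88,Szendrei92,Valeriote09}.
\end{itemize}
By the first result, $\mathcal{V}$ is not congruence distributive. A modular
meet-semidistributive lattice is distributive, so one of the other two results
applies. The second gives case~(1), with
$R=\{(p,y,z)\mid(p,y)\mathrel{\Theta}(p,z)\}$. The third gives case~(2), with
$\varphi$ the quotient map. In both cases the relations in question are preserved
by all polymorphisms, and hence definable.
\end{proof}

\subsection{Encoding Graphs}

An \emph{encoding} of a \MC{} instance consists of
\begin{itemize}
\item a set $V_0$ of variables and a nonempty set $M\subseteq A^{V_0}$;
\item for each edge $e$, a set $Z_e$ of three variables and a set $\K_e$ of
  3-assertions true in all members of $M$, with the $\K_e$ pairwise disjoint;
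\item for each pair $(s_i,t_i)$, an assignment $\sigma_i$ to at most six
  variables.
\end{itemize}
These must satisfy two conditions.
\begin{enumerate}
\item[(a)] If edges $e_1,\dots,e_r$ form a path from $s_i$ to $t_i$, then
  $\sigma_i$ does not extend to a model of $\K_{e_1}\cup\dots\cup\K_{e_r}$.
\item[(b)] For each multicut $F$, each $\sigma_i$ extends to some
  $\tau_i\in A^{V_0}$ with the following property. On every set of at most three
  variables, other than the sets $Z_e$ with $e\in F$, the assignment $\tau_i$
  agrees with a member of $M$.
\end{enumerate}

\begin{lemma}
\label{lem:encoding}
If $\Gamma$ has no NU polymorphism, then an encoding can be computed in
polynomial time, with $M$ represented by its projections to all sets of at most
$k$ variables.
\end{lemma}

\begin{proof}
We follow the cases of Lemma~\ref{lem:kinds}. Given a multicut $F$, write $U_i$
for the component of $s_i$ after removing $F$.

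\emph{Case 1.}
The variables are two \emph{switches} $p$ and $q$, the vertices, and a variable
$e_u$ for each edge $e$ and each end $u$ of $e$. For $e=uv$, put
\[
\K_e=\{R(p,u,e_u),\ R(q,e_u,e_v),\ R(p,e_v,v)\}
\]
and $Z_e=\{q,e_u,e_v\}$. Let $M$ consist of the assignments that give the
switches values in $\{b,d\}$, give the other variables values in $\{a,c\}$, and
satisfy
\begin{itemize}
\item if $p=b$, then $e_u=u$ for all $e_u$;
\item if $q=b$, then $e_u=e_v$ for all $e=uv$.
\end{itemize}
Let $\sigma_i$ map $(p,q,s_i,t_i)$ to $(b,b,a,c)$. Condition (a) follows from the
properties of $R_b$.

For (b), let $\tau_i$ give both switches the value $b$. It gives $u$ and all
$e_u$ the value $a$ if $u\in U_i$, and the value $c$ otherwise. Let $Z$ have at
most three variables. If $q\notin Z$, changing $q$ to $d$ gives a member of $M$.
If $p,q\in Z$, then $Z$ has at most one other variable, and we give its value to
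all variables other than the switches. If $q\in Z$ and $p\notin Z$, set $p$ to
$d$. The equations $e_u=e_v$ concern disjoint pairs. They can therefore all be
met, unless $Z=Z_e$ and $\tau_i(e_u)\ne\tau_i(e_v)$, in which case $e\in F$.

\emph{Case 2.}
Variables take values in $B$, and equations refer to their images under
$\varphi$. Orient the edges arbitrarily. Each vertex or edge $z$ has three
variables $z_1,z_2,z_3$, and we call the index the \emph{layer}. For $e=(u,v)$,
let $\K_e$ consist of
\[
e_j=u_j-v_j\quad(j=1,2,3), \qquad e_1+e_2+e_3=0,
\]
and let $Z_e=\{e_1,e_2,e_3\}$. Let $M$ be the set of assignments into $B$ that
satisfy all $\K_e$. Its projections are computed by solving linear systems.
Values of the vertex variables extend to a member of $M$ whenever the sum
$u_1+u_2+u_3$ is the same for all $u$.

Fix a group element $g\ne0$. Let $\sigma_i$ give the variables of $s_i$ values
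with images $(0,0,0)$, and those of $t_i$ values with images $(g,0,0)$. Since
$\K_e$ forces equal sums at the two ends of $e$, condition (a) holds.

For (b), let $\tau_i$ give $(0,0,0)$ to the vertices in $U_i$ and $(g,0,0)$ to
the others, and let $e_j=u_j-v_j$. Let $Z$ have at most three variables. If $Z$
misses a layer, change that layer so that all sums become~0. Otherwise $Z$ has
one variable in each layer, and there are three possibilities.
\begin{itemize}
\item Its variable in some layer $j$ belongs to a vertex $w$. Change layer $j$ so
  that every sum equals the sum at $w$. This leaves $w_j$ unchanged.
\item Its variables all belong to edges, and two of them are $e_j$ and $e'_{j'}$
  with $e\ne e'$. Change layer $j$ so that all sums become~0. Since the graph is
  simple, $e$ has an end $w$ that is not on $e'$. Add a group element to $w_j$
  and subtract it from $w_{j'}$, so as to restore the value of $e_j$. This
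  changes neither $e'_{j'}$ nor the third layer.
\item $Z=Z_e$. If $e\notin F$, then all three images are 0, as in the zero
  solution.
\end{itemize}
Membership in $M$ depends only on images under $\varphi$, so in each case we get
a member of $M$ that agrees with $\tau_i$ on $Z$.
\end{proof}

\subsection{The Reduction}

For an assignment $\sigma$ to at most $k$ variables, let $\N_\sigma$ be the set
of $k$-assertions over these variables that $\sigma$ falsifies. A closed KB is
disjoint from $\N_\sigma$ if and only if $\sigma$ extends to one of its models.
Indeed, the projection of its models to these variables is definable, and so is
expressed by one of its assertions.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take a \MC{} instance whose optimum $\kappa$ is at least~1, and compute an
encoding. Put $\N=\bigcup_i\N_{\sigma_i}$. Add fresh variables to $V_0$ to obtain
a set $V$ of $n=|V_0|^4+|\N|$ variables. Let $\K$ consist of the $k$-assertions
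that are true in all assignments whose restriction to $V_0$ is in $M$. Then $\K$
is closed, satisfiable, and computable in polynomial time. We contract $\K$
by~$\N$.

Let $F$ be a smallest multicut, and extend the $\tau_i$ from (b) arbitrarily to
$V$. The members of $\K$ that are true in all $\tau_i$ form a solution. By (b), a
lost assertion contains $Z_e$ for some $e\in F$, or at least four variables of
$V_0$. So the minimum cost is at most
\[
\gamma\bigl(k^3\kappa\,n^{k-3}+k^4|V_0|^4n^{k-4}\bigr)
\le 2\gamma k^4\kappa\,n^{k-3}.
\]

Conversely, let $\K'$ be any solution, and let $F'$ be the set of edges $e$ with
$\K'\not\models\K_e$. Each $\sigma_i$ extends to a model of $\K'$, so $F'$ is a
multicut by (a). For each $e\in F'$, all $n^{k-3}$ paddings of some member of
$\K_e$ lie in $\K\setminus\K'$. If $\K'$ is within a factor $\rho$ of the minimum
cost, then
\[
|F'|\,n^{k-3}\le|\K\setminus\K'|\le2\rho\gamma k^4\kappa\,n^{k-3}+|\N| .
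\]
Hence $|F'|\le(2\rho\gamma k^4+1)\kappa$.
\end{proof}

The same estimates apply if the objective is the total loss $|\K\setminus\K'|$.
Theorems~\ref{thm:nu} and~\ref{thm:hard} together give our main result.

\begin{corollary}
\label{cor:dichotomy}
Assume that \MC{} has no polynomial time constant-factor approximation. Let
$\Gamma$ be a language and $k\ge6$. Then contraction in $L_k(\Gamma)$ has a
constant-factor approximation if and only if $\Gamma$ has an NU polymorphism. If
$|A|=2$, the same equivalence holds for the problem of arbitrary requests.
\end{corollary}

On larger domains, the extra hypothesis in Theorem~\ref{thm:nu}(2) cannot simply
be dropped.

\begin{proposition}
\label{prop:three}
There is a language on three elements with a ternary NU polymorphism for which
the problem of arbitrary requests is \MC-hard, for every $k\ge2$.
\end{proposition}

\begin{proof}
On $\{0,1,2\}$, take the singletons, $B=\{0,2\}$, and
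$R=\{(a,b)\mid|a-b|\le1\}$. The median preserves these relations. Let
$V_0=U\cup E$, and add fresh variables so that $n=|V_0|^2$. Let $\Tg$ be the
closure of $\{B(z)\mid z\in V_0\}$. Let $\N_e$ express $B(u)$ for all vertices
$u$ and $R(u,e)$ for all $u\in e$. Let $\N_c=\bigcup_i\N_{\sigma_i}$, where
$\sigma_i$ maps $(s_i,t_i)$ to $(0,2)$.

In any solution, the edges $e$ for which $B(e)$ is not entailed form a multicut,
and each costs at least $n^{k-1}$. Conversely, for a multicut $F$, the closure of
$\N_e\cup\{B(e)\mid e\notin F\}$ is a solution, since the edges of $F$ can take
the value~1. It differs from $\Tg$ only on assertions that contain a member of
$F$ or two variables of $V_0$. Its cost is therefore $O((|F|+1)n^{k-1})$.
\end{proof}

\section{Related Work}
\label{sec:related}

\subsection{Evolution of KBs}

Dalal~\cite{Dalal88} measures change by the number of atoms on which two models
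differ. Our cost applies the same idea to closures. Eiter and Gottlob~\cite{EG92}
determine the complexity of exact reasoning for the classical operators. Creignou
et al.~\cite{CPPW14} adapt revision operators so that their results stay in
propositional fragments given by closure under an operation. The closest work to
ours is~\cite{ZKNC19}, from which we take the setting of closed KBs, the
coherence requirement, and the question of cardinality-minimal change. These
works do not address approximation ratios.

\subsection{Graph Editing and Pivoting}

For inclusions between concept names alone, finding the nearest closed KB is the
transitivity editing problem, which is NP-hard~\cite{WKNU12}. Irmai, Moeller, and
Andres~\cite{IMA25} give a 4-approximation for a maximisation version, and
describe preorders as complements of unions of directed cuts. For $h=1$, the sets
removed in Lemma~\ref{lem:cut} are directed cuts. The averaging in its proof
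follows the analysis of pivoting for clustering and ranking by Ailon, Charikar,
and Newman~\cite{ACN08} and its deterministic versions~\cite{vZW09,BXCV24}.
See~\cite{CX26} for recent work on clustering with hard constraints. We use the
lemma as a tool and do not optimise ratios for these graph problems.

\subsection{Constraint Satisfaction}

Dalmau, Krokhin, and Manokaran~\cite{DKM18} show that near-unanimity is necessary
for approximating the number of violated constraints within a constant factor.
Dalmau et al.~\cite{DKKMMO19} give algorithms with polynomial loss for NU
languages. DeHaan, Huang, and Lee~\cite{DHL25} show that, under the Unique Games
Conjecture, a majority polymorphism does not suffice for a constant ratio with
hard constraints and unary costs. Proposition~\ref{prop:three} reflects the same
obstacle. All these problems ask for a single assignment, whereas ours asks for a
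theory and is charged for all its consequences. The use of tree unfoldings and
absorption in Lemma~\ref{lem:viable} follows Barto, Kozik, and
Willard~\cite{BKW12} and Kozik~\cite{Kozik21}.

\section{Conclusions and Future Work}
\label{sec:concl}

We have studied minimal change as an optimisation problem over deductive
closures. For \dlfr, expansion and contraction can be performed in polynomial
time with a change at most 11 times the optimum. For finite-domain languages with
facts and $k\ge6$, contraction has a constant-factor approximation exactly when
there is a near-unanimity polymorphism, provided that \MC{} has no such
approximation. Under the same proviso, tractable reasoning alone is not enough,
as Horn logic and linear equations show.

Several questions remain. The constant in Theorem~\ref{thm:nu} is large, and we
do not know the best ratio for \dlfr. We have not classified the cases $k<6$, nor
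expansion over domains with more than two elements. Our measure for $L_k(\Gamma)$
counts weakenings of shorter consequences, and both bounds use this. It would be
interesting to know where the boundary lies when only irredundant consequences
are counted.

\end{document}
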